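# Continuous pseudomonotone operators on compact convex subsets of $\mathbb R^d$ are uniform limits of smooth strongly pseudomonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous pseudomonotone operator on a compact convex subset of $\mathbb R^d$ is a uniform limit of polynomial operators that are strongly pseudomonotone on that set. Thus, in finite dimensions, the non-Lipschitz operators studied in the theory of projection methods lie in the closure of the Lipschitz ones. No modulus of continuity, potential, or condition on the zeros is assumed. The problem reduces to smoothing a matrix Burgers inequality at the critical Hölder exponent $1/2$, which we do by combining averaging at a variable scale with changes of variables built from barriers. Applications are given to variational inequalities in Hilbert spaces under a compactness assumption and to optimal control problems.

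**Keywords.** Variational inequality; Pseudomonotone mapping; Non-Lipschitz mapping; Smooth approximation; Optimal control problem.

**Mathematics Subject Classification.** 47H05; 47J20; 41A29; 26B25; 49J40.

## 1. Introduction

This paper concerns the operators admitted in the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge 0,\quad\forall x\in C, \tag{VIP}$$

where $C$ is a nonempty closed convex set and $M$ is pseudomonotone in the sense of Karamardian [2].

Projection methods for (VIP) come in two kinds. For Lipschitz operators, the step size can be updated by an explicit rule. For operators that are only uniformly continuous, one usually runs a linesearch; see, e.g., [3, 4]. Tan, Li and Qin [1] treat the two classes side by side, with separate algorithms. Recent work without global Lipschitz continuity includes [5, 6]. This division raises a basic question: *can every continuous pseudomonotone operator be approximated by Lipschitz pseudomonotone operators?*

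For monotone operators, convolution or the Yosida approximation [7] gives the answer at once. Both rely on the stability of monotonicity under sums. Pseudomonotonicity has no such stability, as $xe^{-x^2}$ and a distant translate of it show. Smooth operators can be tested for pseudomonotonicity by first-order criteria [8, 9], but the criteria are nonlinear and are not preserved by convolution.

The closest results that we know of come from two other fields. Kannai [10] and Mas-Colell [11] approximated convex preferences by more regular ones. This corresponds to an operator that is normal to a family of convex level sets, which can then be averaged. A general pseudomonotone operator has no level sets, just as a demand function obeying the weak axiom of revealed preference need not have a utility [12]. In Heisenberg groups, Citti, Manfredini, Pinamonti and Serra Cassano [13] smoothed intrinsic Lipschitz functions, which include the scalar case of the fields used below. Vittone [14] treated the vector case with control of the Lipschitz constant, which does not give the sign condition needed here.

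We answer the question in every finite dimension. The results are as follows.

1. A continuous pseudomonotone operator on a compact convex set $C\subset\mathbb R^d$ is a uniform limit on $C$ of polynomial operators that are strongly pseudomonotone on $C$ (Theorem 3.2).
2. Suppose that $M$ is continuous and pseudomonotone on a separable Hilbert space and that $C$ is bounded. If $C$ is compact or $M$ is weak-to-norm continuous, then $M$ is a uniform limit on $C$ of Lipschitz pseudomonotone operators of finite rank (Corollary 4.1).

The proof replaces $M$ by a field $p(x,z)$ with one more variable, which satisfies

$$S(p):=\operatorname{sym}\nabla_xp+\tfrac12\partial_z(p\otimes p)\succeq0$$

and is $\frac12$-Hölder in $z$. Averaging in $z$ produces a commutator as in [15]. At this exponent the commutator is bounded but need not be small. We show that space can be divided into regions where it is small and a remainder on which a change of variable $z\mapsto z+\phi$ either creates a large surplus in one direction or collapses the set. An induction on the number of remaining directions completes the argument.

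Section 2 collects the basic facts. The approximation theorems are proved in Sect. 3 and applied in Sect. 4. Section 5 concludes the paper.

## 2. Preliminaries

An operator $M$ is *pseudomonotone* on $C$ if, for $x,y\in C$,

$$\langle Mx,y-x\rangle\ge0\ \Longrightarrow\ \langle My,y-x\rangle\ge0 .$$

It is *strongly pseudomonotone* if the conclusion can be improved to $\langle My,y-x\rangle\ge\alpha|y-x|^2$ for a fixed $\alpha>0$.

The constants in $O(\cdot)$ and $\lesssim$, and small positive constants $c,c'$, depend only on the dimension. In matrix inequalities a scalar stands for that multiple of the identity.

**Lemma 2.1** (cf. [8, 9]). *Let $F$ be $C^1$ near a compact convex set $C$. Suppose that*

$$\langle DF(x)v,v\rangle>0\quad\text{whenever } x\in C,\ v\neq0,\ \langle F(x),v\rangle=0. \tag{2.1}$$

*Then $F$ is strongly pseudomonotone on $C$. Condition (2.1) survives multiplication by a positive smooth function and small $C^1$ perturbations.*

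*Proof.* By compactness there is $s>0$ such that $\langle DFv,v\rangle\ge s$ whenever $|v|=1$ and $|\langle F,v\rangle|\le s$. Hence $g(t)=\langle F(x+tv),v\rangle$ satisfies $g(t)\ge\min\{st,s\}$ if $g(0)\ge0$. The same bound gives stability under perturbations, and the product rule gives stability under multiplication. □

**Lemma 2.2** (weak invariance, [16, Chapter 4]). *Let $E$ be closed and let $X$ be a continuous vector field with compact support. Suppose that $\langle X(a),\nabla\psi(a)\rangle\le0$ whenever a smooth $\psi$ has a local maximum relative to $E$ at $a$. Then every point of $E$ is the initial point of a trajectory of $X$ that stays in $E$.*

A *field* is a map $p:\mathbb R^d\times\mathbb R\to\mathbb R^d$. For $a=(x,z)$ and $a'=(x',z')$, put

$$\Delta(a,a')=z'-z-\langle p(a),x'-x\rangle,\qquad \varrho(a,a')=\max\{|x'-x|,|\Delta(a,a')|^{1/2}\}.$$

We call $p$ *firm* if

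$$\max\{\Delta(a,a'),\Delta(a',a)\}\ge\tfrac12|p(a')-p(a)|^2,\quad\forall a,a'. \tag{2.2}$$

We have the identity

$$\Delta(a,a'')=\Delta(a,a')+\Delta(a',a'')+\langle p(a')-p(a),x''-x'\rangle .$$

Taking $a''=a$ and using (2.2) gives

$$|p(a')-p(a)|\le3\varrho(a,a'). \tag{2.3}$$

The identity then shows that $\varrho$ is symmetric and satisfies the triangle inequality up to absolute factors.

The *cell* $B(a,t)=\{a':\varrho(a,a')<t\}$ is open and convex, with volume proportional to $t^{d+2}$. Write $Y^t=\bigcup_{a\in Y}B(a,t)$. Every compact $Y$ has a *$t$-net*: finitely many points $a_i\in Y$, at mutual distances $\gtrsim t$, whose cells $B(a_i,t)$ cover $Y$. For fixed $R$, the cells $B(a_i,Rt)$ split into a bounded number of families of disjoint cells.

The *chart* at $(a,t)$ and the rescaled field are

$$T_{a,t}(x',z')=(x+tx',\ z+t\langle p(a),x'\rangle+t^2z'),\qquad p_{a,t}=\frac{p\circ T_{a,t}-p(a)}t .$$

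The field $p_{a,t}$ is firm and *normalized*, that is, it vanishes at $0$. For a normalized field, $B(0,R)=\{|x|<R,\ |z|<R^2\}$, and $|p|\le3R$ there. By (2.3), the normalized firm fields form a compact set for locally uniform convergence. On bounded parts of a chart, closeness for $\varrho$ and Euclidean closeness are equivalent, uniformly in $p$.

**Lemma 2.3** ([17, 18]). *Let $p$ be firm. There are $\vartheta=\vartheta(d)\in(0,1)$ and nested partitions of $\mathbb R^{d+1}$, up to null sets, into open "cubes" $Q$ of sizes $\ell(Q)=\vartheta^j$, $j\in\mathbb Z$, such that*

$$B(a_Q,c\,\ell(Q))\subset Q\subset B(a_Q,\ell(Q)/c).$$

*Let $\mathcal Mf(b)$ be the supremum over $t$ of the mean of $|f|$ on $B(b,t)$. Then $|\{\mathcal Mf>s\}|\lesssim\|f\|_{L^1}/s$.*

A *lift* of a path $x(t)$ is a solution of $z'=\langle p(x(t),z),x'(t)\rangle$. Lifts exist globally but need not be unique.

**Lemma 2.4.** *Let $p$ be firm.*

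(i) *Every lift $\gamma$ of a line $x+te$, $|e|=1$, satisfies $0\le\gamma''\le9$.*

(ii) *The distribution $S(p)$ is a function with $0\preceq S(p)\preceq9$.*

(iii) *If $p$ is normalized and $S(p)$ is constant, then $p(x,z)=Hx$ for a matrix $H$.*

*Proof.* (i) Suppose that $\gamma$ is not convex. After subtracting an affine function, it has an interior maximum on some interval that exceeds both end values. By Sard's theorem, this difference takes one value at times $t<t'$ with positive derivative at $t$ and negative derivative at $t'$. Both terms on the left of (2.2) are then negative, which is impossible.

Now let $u=\gamma'(t')-\gamma'(t)\ge0$. Convexity gives $0\le\Delta\le u(t'-t)$, so (2.3) gives $u\le9(t'-t)$.

(ii) Put $f(t,z)=\langle p(x+te,z),e\rangle$. Choose finitely many lifts through a fine grid in a large rectangle. Their pointwise increasing rearrangements $\gamma_1\le\gamma_2\le\cdots$ are again lifts. Add $is$ to $\gamma_i$, with $s>0$ tiny, and fill the gaps with convex combinations of consecutive curves. The slopes of these curves form a Lipschitz function $\tilde f$, uniformly close to $f$, with $0\le\tilde f_t+\tilde f\tilde f_z\le9$. Passing to the limit gives $0\le f_t+(f^2/2)_z\le9$.

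(iii) We use an argument of Dafermos [19]. If $f_t+(f^2/2)_z=m$, then along any lift

$$\frac d{dt}\int_\gamma^{\gamma+s}f\,dz=ms-\tfrac12\big(f(t,\gamma+s)-f(t,\gamma)\big)^2\le ms .$$

Dividing by $s\to0^\pm$ gives $\gamma''=m$. Two lifts therefore differ by an affine function. That function is constant, because lifts have equal slopes where they meet. So $p$ does not depend on $z$. Having a constant symmetric gradient, it is linear. □

We call the firm fields $Hx$ *linear*.

**Lemma 2.5.** *Given $R,\sigma>0$, there are $R_1\ge2$ and $\delta_1>0$ with the following property. Let $g$ be obtained from $S(p)$ by averaging over disjoint sets, and suppose that those meeting $B(b,R_1h)$ have $\varrho$-diameter at most $h/R_1$. Suppose that, for a constant matrix $S_0$, the mean of $|g-S_0|$ on $B(b,R_1h)$ is at most $\delta_1$. Then $p_{b,h}$ is within $\sigma$ of a linear field on $B(0,R)$.*

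*Proof.* Otherwise take counterexamples with $R_1\to\infty$ and $\delta_1=R_1^{-d-3}$. A subsequence of the fields $p_{b,h}$ converges. In the charts, $g-S(p)$ and $g-S_0$ tend to zero as distributions. The limit has constant $S$ and is therefore linear, a contradiction. □

## 3. Main results

Let $X_e=(e,\langle p,e\rangle)$. For smooth $\phi$, put $\nabla_H\phi=\nabla_x\phi+\phi_zp$, so that $X_e\phi=\langle\nabla_H\phi,e\rangle$. Define a block diagonal matrix on $\mathbb R^d\oplus\mathbb R$ by

$$J\phi=A\oplus(-\phi_z),\qquad A(e,e)=D^2\phi[X_e,X_e].$$

The reason for this definition is that, for smooth $p$, the second derivative of $z+\phi$ along a lift in direction $e$ equals

$$(1+\phi_z)S(p)(e,e)+A(e,e). \tag{3.1}$$

We shall use the chain rule

$$J(g\circ\psi)=g'(\psi)J\psi+g''(\psi)\big((\nabla_H\psi\otimes\nabla_H\psi)\oplus0\big). \tag{3.2}$$

Functions are carried to a chart by $\phi\mapsto t^{-2}\phi\circ T_{a,t}$, which preserves $J\phi$. Let $\|\phi\|_{a,t}$ be the $C^3$ norm in this chart.

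### 3.1. Barriers

Let $\Pi=\{|x_1|+\dots+|x_d|+|z|\le1/100\}$.

**Lemma 3.1.** *Given $\epsilon,\Gamma>0$, there are $\psi\in C_c^\infty(B(0,1))$ and $\mu\in(\frac12,1)$ such that, for every normalized firm field, $J\psi\succeq-\epsilon$ everywhere and $J\psi(e_1,e_1)\ge\Gamma$ on $\Pi\setminus\operatorname{int}(\mu\Pi)$.*

*Proof.* Put $\psi=s\chi\sum_l\sqrt{l^2+\xi^2}$. Here $l$ runs over the functions $\pm x_1\pm\dots\pm x_d\pm z-1/100$, and $\chi\ge0$ is a cutoff equal to $1$ near $\Pi$. By (3.2), $J\psi$ is $O(s)$ plus the positive semidefinite matrices

$$s\chi\,\xi^2(l^2+\xi^2)^{-3/2}\,(\nabla_Hl\otimes\nabla_Hl)\oplus0 .$$

On $\Pi$ we have $|p|\le3/10$, so $|X_{e_1}l|\ge1/2$. Choose $s$ small, then $\xi$ small, and put $\mu=1-100\xi$. □

Fix $\varepsilon>0$ and consider the closed convex cone

$$\mathcal K=\{G:G+\varepsilon\operatorname{tr}G\succeq0\}.$$

Write $G\ge_{\mathcal K}G'$ if $G-G'\in\mathcal K$. The trace is nonnegative on $\mathcal K$, and every nonzero positive semidefinite matrix is interior to $\mathcal K$. The next lemma adapts Bony's propagation argument [20] to lifts that are not unique.

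**Lemma 3.2.** *Let $p$ be firm, let $O\subset\Omega$ be open, and let $Y\subset\Omega$ be compact. Suppose that for each $a\in Y$ there is a polygonal path in $\mathbb R^d$ with this property: every lift starting at $a$ stays in $\Omega$, and its endpoint is joined to $O$ by a descending vertical segment in $\Omega$. Then some $\phi\in C_c^\infty(\Omega)$ satisfies $J\phi\ge_{\mathcal K}1_Y$ outside $O$, for all fields close enough to $p$ on its support.*

*Proof.* Call $\phi\in C_c^\infty(\Omega)$ admissible if $J\phi\in\mathcal K$ outside $O$ for all fields near $p$. Admissible functions form a convex cone. Let $U$ be the open set consisting of $O$ and the points at which $J\phi\in\operatorname{int}\mathcal K$ for some admissible $\phi$. Let $E$ be its complement. By compactness it suffices to prove $Y\subset U$.

**Claim 1.** *If $\psi$ has a local maximum relative to $E$ at $a\in E\cap\Omega$, then $\nabla_H\psi(a)=0$ and $J\psi(a)\notin\operatorname{int}\mathcal K$.*

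Suppose not. Replacing $\psi$ by $e^{N\psi}$ with $N$ large if necessary, we have $J\psi\in\operatorname{int}\mathcal K$ on a small closed ball $D\subset\Omega$ about $a$, for all nearby fields. After subtracting $\psi(a)+|\cdot-a|^4$, the maximum on $E\cap D$ is strict and equals $0$.

Take $\chi\in C_c^\infty(\operatorname{int}D)$ equal to $1$ near $a$, and a smooth convex $g\ge0$ that vanishes exactly on $(-\infty,-s]$. For small $s>0$, the compact set $D'=(D\cap\{\psi\ge-s\})\setminus\operatorname{int}\{\chi=1\}$ lies in $U$. By (3.2), $J(\chi g(\psi))$ belongs to $\mathcal K$ off $D'$ and to $\operatorname{int}\mathcal K$ at $a$. Add a large multiple of an admissible function whose $J$ is interior on $D'\setminus O$. The sum is admissible and shows that $a\in U$, a contradiction.

By Claim 1 and Lemma 2.2, applied to $X_e$ times a cutoff, every segment has a lift that starts at a given point of $E\cap\Omega$ and remains in $E$ while it is in $\Omega$. It therefore remains to prove the following.

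**Claim 2.** *A vertical segment in $\Omega$ rising from $(x_0,z_0)\in O$ does not meet $E$.*

Otherwise put $u(x)=\min\{z\ge z_0:(x,z)\in E\}$. Closedness of $E$ and the existence of lifts in $E$ show that $u$ is finite near $x_0$ and continuous at $x_0$. Starting such lifts at $(x,u(x))$ gives, near $x_0$,

$$u(x+v)\le u(x)+\langle p(x,u(x)),v\rangle+5|v|^2 .$$

Using this in both directions shows that $u$ is $C^1$ and $\nabla u=p(x,u(x))$. So $u$ is convex by Lemma 2.4(i). Hence $\psi=\langle\nabla u(x_0),x\rangle-z$ has a local maximum relative to $E$ at $(x_0,u(x_0))$. Since $J\psi=0\oplus1\in\operatorname{int}\mathcal K$, this contradicts Claim 1. □

For a point $b$ and $h>0$, put $b_h=b+(0,h^2)$ and

$$U_h(b)=B(b_h,h/100),\qquad I_h(b)=T_{b_h,h/100}\Pi,\qquad O_h(b)=T_{b_h,h/100}\operatorname{int}(\tfrac12\Pi).$$

**Lemma 3.3.** *There are positive constants $K,\beta,n,R,\sigma_0$, depending only on $d$ and $\varepsilon$, with $n\ge2$ a power of $2$ and $R\ge n$, such that the following hold for every firm $p$ and all $b,h$.*

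(i) *Some $\phi_h$, supported in $T_{b,h}\{|x|<\frac1{50},\ \frac18<z<2\}$, satisfies $\|\phi_h\|_{b,h}\le K$ and $J\phi_h\ge_{\mathcal K}1_{U_h(b)}-K1_{O_{h/2}(b)}$.*

(ii) *For $0<\gamma\le\frac12$, some $\phi$, supported in $B(b,2h)$, satisfies $\|\phi\|_{b,h}\le\gamma^{-\beta}$ and $J\phi\ge_{\mathcal K}1_{U_h(b)}$ outside $B(b,\gamma h)$.*

(iii) *If $p_{b,h}$ is within $\sigma_0$ of a linear field on $B(0,R)$, then some $\phi$, supported in $B(b,Rh)$, satisfies $\|\phi\|_{b,h}\le R$ and*

$$J\phi\ge_{\mathcal K}1_{B(b,h)}-n^{-\beta-1}1_{B(b,nh)}\quad\text{outside }O_h(b).$$

*Proof.* We work in the chart $(b,h)$.

(i) The cell $U_1$ lies in $Y=\{|x|\le\frac1{100},\ |z-1|\le\frac1{25}\}$. The set $O_{1/2}$ contains a fixed ball $O$ about $(0,\frac14)$. A lift of the segment from $x$ to $0$ that starts in $Y$ changes $z$ by at most $\frac1{20}$. So Lemma 3.2 applies. By compactness, finitely many of the resulting functions serve all normalized firm fields. Choose $K\ge1$ large enough for all of them.

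(ii) Take $\sum_{j<m}K^j\phi_{2^{-j}}$, with $m$ minimal such that $2^{1-m}\le\gamma$. The inequalities in (i) telescope. The norm is at most $(16K)^m$, which is at most $\gamma^{-\beta}$ for a suitable $\beta$.

(iii) Consider first a linear field $Hx$ with $H$ symmetric, so that $0\preceq H\preceq3$. The function $w=z-\frac12\langle Hx,x\rangle$ is constant along lifts. Put $\psi=Nw-\sqrt{1+|x|^2}$. For $N\ge1$ large in terms of $d$ and $\varepsilon$, (3.2) gives

$$J(-e^\psi)\succeq e^\psi\big((-1)\oplus N\big)\ge_{\mathcal K}e^\psi .$$

Let $\phi^0=-e^{\psi+3N+2}\chi_1(w)\chi_2(x/m,w/m)$ with $m\ge8$. Here $\chi_1$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, while $\chi_2$ equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Then $\phi^0$ is supported in $B(0,4m)$. Outside the compact slab $\{2\le w\le3,\ |x|\le2m\}$ it satisfies

$$J\phi^0\ge_{\mathcal K}1_{B(0,1)}-K'e^{-m/2}1_{B(0,4m)},$$

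with $K'$ independent of $m$ and $H$. Choose $n=4m$ so that $K'e^{-m/2}\le\frac12n^{-\beta-1}$. The other half of $n^{-\beta-1}$ absorbs a small change of the field.

Lifts from the slab to $x=0$ end above $(0,1)\in O_1$. Lemma 3.2, with $\Omega=\mathbb R^{d+1}$, therefore supplies a function whose addition, with a large coefficient, repairs the inequality on the slab.

If $H$ is not symmetric, some closed polygon has positive circulation. By repeating it, any point can be lifted to a point above $(0,1)$. So Lemma 3.2 applies directly to $Y=\overline{B(0,1)}$.

The linear fields form a compact set, which gives uniform $R$ and $\sigma_0$. □

### 3.2. Flat islands

Given $\mu\in(\frac12,1)$, an *island* of size $t$ is a set $I=T_{a,t}\Pi$. Its *core* is $T_{a,t}\operatorname{int}(\mu\Pi)$, and the rest of it is its *collar*. It is *$\sigma$-flat* if $p$ oscillates by at most $\sigma t$ on each vertical segment in $I$.

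Let $|\phi|_I$ be the supremum on $\Pi$ of $|\partial_z\phi|+|D^2\phi|+|D^3\phi|$, computed in the chart $(a,t)$. When one passes from a chart to a nearby chart of smaller or comparable size, these derivatives grow by at most a bounded factor.

**Proposition 3.1.** *Given $\eta,\Gamma>0$, there are $\mu$ and $\Lambda_0$ with the following property. For every $\sigma\in(0,1)$, firm $p$ and compact $Y$, there are $\phi\in C_c^\infty$ and finitely many disjoint $\sigma$-flat islands of size at most $1$ such that:*

(a) *$J\phi\succeq-\eta$ and $|\phi|+|\nabla_H\phi|\le\sigma$ everywhere;*

(b) *$\operatorname{tr}J\phi\ge\Gamma$ at every point of $Y$ outside the cores;*

(c) *$|\phi|_I\le\Lambda_0$ for every island $I$.*

It is essential that $\mu$ and $\Lambda_0$ do not depend on $\sigma$.

*Proof.* We may take $\eta$ small and prove (a) with $O(\eta)$ in place of $\eta$. Put $\varepsilon=\eta/(\Gamma+1)$. Call $(b,h)$ *flat* if $p_{b,h}$ is within $\min\{\sigma_0,\sigma/200\}$ of a linear field on $B(0,R)$. In that case $I_h(b)$ is a $\sigma$-flat island. We divide the proof into three steps.

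**Claim 1.** *There are $\mu$ and $\Lambda_1$, independent of $\sigma$, with the following property. Suppose that $(b,h)$ is flat for $t_0\le h\le t$, and that $4Rt_0\le t'\le t$. Then there are a function $\phi$ and disjoint flat islands $I_h(b)$, including $I_t(b)$, all supported in the region*

$$B(b,t')\cup\{a\in B(b,2t):\Delta(b,a)>0\}, \tag{3.3}$$

*such that*

$$J\phi\succeq-\eta,\qquad \operatorname{tr}J\phi\ge\Gamma+3\ \text{ on the collars},\qquad |\phi|_I+\frac{|\phi|}{t^2}+\frac{|\nabla_H\phi|}t\le\Lambda_1, \tag{3.4}$$

$$J\phi\ge_{\mathcal K}-\Lambda_1(t_0/t')^{\beta+1}1_{B(b,t')}\quad\text{outside the cores}. \tag{3.5}$$

We call this configuration a *column*.

Let $h_j=2^{-j}t$ for $0\le j\le m$, where $t_0\le h_m<2t_0$. Apply Lemma 3.1 with parameters $\epsilon$ and $\Gamma+4$, and place a copy of $\psi$ in the chart of each island $I_{h_j}(b)$. Add $\epsilon\phi_{h_j}$ for $j<m$. Outside the cores, the sum satisfies $J\ge_{\mathcal K}-\epsilon1_{B(b,2h_m)}$.

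Next add $\epsilon n^{-(\beta+1)l}$ times the function of Lemma 3.3(iii) at scale $2h_mn^l$, for every $l\ge0$ with $2Rh_mn^l\le t'$. The inequalities telescope to (3.5).

The supports of the $\phi_{h_j}$ have bounded overlap, and the weights $n^{-(\beta+1)l}$ are summable. Hence the terms other than the copies of $\psi$ contribute at most a constant times $\epsilon$ to $|J\phi|$. Fix $\epsilon$ so small that the first two assertions of (3.4) hold. This fixes $\psi$ and $\mu$. Every term meeting $I_{h_j}(b)$ has scale $\gtrsim h_j/R$, which gives the last assertion.

**Claim 2.** *There is $\gamma>0$, independent of $p$, such that every cube $Q$ contains a cell $B(a',\gamma\ell(Q))$ with the following property. For each $\zeta>0$ there are a function $\phi$ and finitely many disjoint flat islands, all supported in $Q$, such that the cell lies in a core and $J\phi\ge_{\mathcal K}-\zeta$ outside the cores. Moreover, (3.4) holds with $t=\ell(Q)$, up to errors $O(\eta)$.*

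Take $R_1,\delta_1$ from Lemma 2.5 for our notion of flatness. Fix a small $\delta$ with $\delta^{1/8}\le\delta_1$, and an integer $i_0>81d/\delta$. Let $S_Q$ be the mean of $S(p)$ on $Q$, measured in the Hilbert–Schmidt norm.

Call a function a *correction* if it is supported in a cell $B(a,2t)$, satisfies $\|\cdot\|_{a,t}\le\eta/i_0$, and this cell meets only islands of size $\lesssim t$.

We use downward induction on $i$, in the manner of the extrapolation method of [21]. We prove the claim, with a constant $\gamma_i$, for cubes satisfying $|S_Q|^2\ge i\delta$. The function $\phi$ will be a sum of at most $i_0-i$ columns with disjoint regions and at most $i_0-i$ corrections, all of scale at most $\ell(Q)$ and with regions and cells inside $Q$. This form implies the last sentence of the claim. For $i=i_0$ there are no such cubes.

Let $i\delta\le|S_{Q_0}|^2<(i+1)\delta$. The *stopping cubes* are the maximal cubes $Q\subset Q_0$ having a child $Q'$ with $|S_{Q'}|^2\ge(i+1)\delta$. Let $g$ equal $S_Q$ on each stopping cube and $S(p)$ elsewhere. Then $|g|^2\le(i+1)\delta$ a.e. on $Q_0$, and $g$ has mean $S_{Q_0}$ there. Thus $f=|g-S_{Q_0}|1_{Q_0}$ satisfies $\int f^2\le\delta|Q_0|$.

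By Lemma 2.3 there is $b\in B(a_{Q_0},c'\ell(Q_0))$ with $\mathcal Mf(b)\le\delta^{1/4}$. Put $t_1=c'\ell(Q_0)/R_1$. Here $c'$ is fixed before $\delta$, and is small enough that all cells used below lie in $Q_0$. Let $\nu$ be a large number, to be chosen in terms of $\gamma_{i+1}$ and the preceding constants. Call a stopping cube $Q$ *near* if $\varrho(b,a_Q)\le\nu\ell(Q)$.

*Case 1: there is no near cube.* Every stopping cube meeting $B(b,R_1h)$ then has size $\lesssim R_1h/\nu$. By Lemma 2.5, $(b,h)$ is flat for all $h\le t_1$. Use a column with $t=t'=t_1$ and with $t_0$ small in terms of $\zeta$. Its core contains a fixed cell of size $\gtrsim t_1$ inside $O_{t_1}(b)$.

*Case 2: there is a near cube.* Let $Q$ be a largest one, and put $t=\nu\ell(Q)$. The induction hypothesis, applied to a child of $Q$, gives a cell $B(a',\gamma_{i+1}\vartheta\ell(Q))$ and a function $\phi'$ supported in $Q$. If $t>t_1$, these already serve for $Q_0$. So assume $t\le t_1$.

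Apply the maximal inequality to $f$ restricted to a cell $B(b,O(t))$. Since $\mathcal Mf(b)\le\delta^{1/4}$, we find $b'\in B(a'+(0,t^2),ct)$ with $\mathcal Mf(b')\le\delta^{1/8}$. The means over cells of size at least $t$ are controlled directly by $\mathcal Mf(b)$. We take $c$ so small that $B(b',ct)\subset U_t(a')$.

A stopping cube meeting $B(b',R_1h)$ is either no larger than $Q$ or not near. Its size is therefore $\lesssim\ell(Q)+R_1h/\nu$. By Lemma 2.5, $(b',h)$ is flat for $t_0\le h\le t_1$, where $t_0=O(R_1)\ell(Q)$.

Build the column at $b'$ on this range of scales, with $t'=ct$. Its region (3.3) misses $Q$. Indeed, in the chart $(a',t)$ the cube $Q$ lies within $O(1/\nu)$ of the origin, whereas $b'\in U_1(0)$. Hence $Q$ misses $U_t(a')$ and $\Delta(b',\cdot)<0$ on $Q$.

The defect in (3.5) is at most a constant times $\nu^{-\beta-1}$ and is confined to $U_t(a')$. Cancel it by the same multiple of the function of Lemma 3.3(ii) at $(a',t)$, with ratio $\gamma_{i+1}\vartheta/\nu$. The exceptional cell in that lemma lies in a core belonging to $\phi'$. The added function has norm at most a constant times

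$$\nu^{-\beta-1}\big(\nu/(\gamma_{i+1}\vartheta)\big)^\beta ,$$

which tends to $0$ as $\nu\to\infty$. For large $\nu$ it is thus a correction. The sum of $\phi'$, the new column and this correction serves for $Q_0$, with a cell inside $O_{t_1}(b')$. This completes the induction.

**Claim 3.** *The function and islands of the proposition exist.*

We first describe one round on a compact set $Y'$ at a scale $t$. Take a $ct$-net $\{a_i\}$ of $Y'$. For small $c$ and much smaller $c'$, the cells $B(a_i-(0,t^2),c't)$ are disjoint, and $U_t(a')\supset B(a_i,ct)$ for each point $a'$ of the $i$th cell. Both facts are Euclidean statements in the chart $(a_i,t)$.

In each of these cells, apply Claim 2 to a cube of size $\gtrsim t$. Add $s$ times the function of Lemma 3.3(ii) at $(a',t)$ whose exceptional cell is the one given by Claim 2. Choose $s>0$, independently of $t$, $Y'$ and $\zeta$, so that the added functions have norm at most $\eta$. By bounded overlap, the total $\phi$ satisfies (3.4) up to errors $O(\eta)$. It is supported within distance $O(t)$ of $Y'$, and

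$$J\phi\ge_{\mathcal K}s1_{Y'}-\zeta\quad\text{outside the cores}. \tag{3.6}$$

Fix an integer $N>2(\Gamma+1)/s$ and $\zeta\le\min\{s/2,\ 1/(N(d+1))\}$. Start with $Y_1=Y$, perform round $j$ on $Y_j$, and let $\Phi_j$ be the sum of the first $j$ rounds. Put

$$Y_{j+1}=\{a\in Y_j:\ a\text{ lies in no core},\ \operatorname{tr}J\Phi_j(a)\le\Gamma+1\}.$$

On this compact set, $J\Phi_j\ge_{\mathcal K}js/2$ by (3.6). Hence $Y_{N+1}=\emptyset$. Moreover, on $Y_{j+1}$ we have $J\Phi_j\succeq-\varepsilon(\Gamma+1)=-\eta$ and $|J\Phi_j|\lesssim\Gamma+1$.

Choose the scale of round $j+1$ so small that $J\Phi_j\succeq-2\eta$ on its support and $|\Phi_j|_I\lesssim\Gamma+1$ on its islands. Then every $J\Phi_j$ is bounded below by $-O(\eta)$ everywhere, with a constant independent of $j$. So $\operatorname{tr}J\Phi_j>\Gamma+1$ on the collars, and $Y_{j+1}$ misses all existing islands. We may therefore also require that round $j+1$ stay away from them.

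Let $\phi=\Phi_N$. Property (c) holds with $\Lambda_0=\Lambda_1+O(\Gamma+1)$, and (a) holds if all scales are small enough. A point of $Y$ outside the cores leaves the sets $Y_j$ with trace greater than $\Gamma+1$. Each later round lowers its trace by at most $(d+1)\zeta$. This proves (b). □

### 3.3. Averaging at a variable scale

Fix a smooth probability density $\rho$ supported in $(-1,1)$. For a function $\lambda>0$, put

$$\bar p(x,z)=\int p\big(x,z+\lambda(x,z)s\big)\rho(s)\,ds .$$

Let $\omega_e(x,z)$ be the oscillation of $\langle p,e\rangle$ on $\{x\}\times[z-\lambda,z+\lambda]$. By (2.3), $\omega_e\le5\sqrt\lambda\,|e|$.

**Lemma 3.4.** *If $\lambda$ is Lipschitz and $|\lambda_z|\le1$, then on $\{\lambda>0\}$ the field $\bar p$ is continuous and locally Lipschitz in $z$. For an absolute constant $c_0$, it satisfies, in distributions,*

$$S(\bar p)(e,e)\ge-c_0\,\omega_e(\omega_e+|X_e\lambda|)/\lambda .$$

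*Proof.* Let $F(x,z,l)$ and $G(x,z,l)$ be the averages of $f=\langle p,e\rangle$ and $f^2$ at a constant scale $l$. By Lemma 2.4(ii), $\partial_eF+\frac12G_z$ is bounded and nonnegative. Differentiating the kernel gives $|F_z|+|F_l|\lesssim\omega_e/l$. Since $G-F^2$ is a variance, it also gives $|(G-F^2)_z|\lesssim\omega_e^2/l$. Hence $\partial_eF+FF_z\ge-O(\omega_e^2/l)$.

Substituting $l=\lambda$ adds the term $F_l(\partial_e\lambda+F\lambda_z)$, and $|\partial_e\lambda+F\lambda_z|\le|X_e\lambda|+\omega_e$. □

A *scheme* consists of three compactly supported objects:

- a Lipschitz function $\lambda\ge0$ with $|\lambda_z|\le1$;
- a smooth function $\phi$;
- a continuous *price* $P\oplus q\succeq0$, such that at a.e. point where $\lambda>0$ and $q<2$,

$$P(e,e)\ge\frac{2c_0\,\omega_e(\omega_e+|X_e\lambda|)}\lambda+2\omega_e|X_e\phi_z|+\omega_e^2|\phi_{zz}|,\quad\forall e. \tag{3.7}$$

Its *balance* is $\Sigma=J\phi-(P\oplus q)$.

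Put $[\phi]=|\nabla_H\phi_z|+|\phi_{zz}|^{1/2}$. Two schemes can be combined into a scheme with functions $\max\{\lambda_1,\lambda_2\}$ and $\phi_1+\phi_2$. To do so, add their prices and increase $P$ by $O(\iota+\iota^2)$, where

$$\iota=\sqrt{\lambda_1}\,[\phi_2]+\sqrt{\lambda_2}\,[\phi_1].$$

This works because a.e. the maximum has the value and the gradient of one of the $\lambda_i$. If $\iota\le\eta\le1$, the balances add up to an error $O(\eta)$.

A scheme is *$\Lambda$-regular at scale $t$* if

$$\lambda\le t^2,\qquad|\Sigma|+\frac{|\phi|}{t^2}+t[\phi]\le\Lambda,\qquad\lambda(a')\le\Lambda\Big(\lambda(a)+\frac{\varrho(a,a')^4}{t^2}\Big)\quad\forall a,a'. \tag{3.8}$$

It is a *$(Y,t,\Lambda)$-scheme* if, in addition, it is supported in $Y^t$ and $\lambda\ge t^2/\Lambda$ on $Y$. Regularity is preserved when schemes with disjoint supports are combined. Regularity at scale $\theta t$, with $\theta<1$, implies regularity at scale $t$ with a constant depending also on $\theta$.

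**Lemma 3.5.** *Let a first scheme be $\Lambda$-regular at scale $t$, let $Y$ be compact, and put $Y_\theta=\{a\in Y:\lambda_1(a)\le\theta^4t^2\}$. Combine it with a $(Y_\theta,\theta t,\Lambda')$-scheme. Then $\iota\le\theta(\Lambda+\Lambda'\sqrt{2\Lambda})$. The combination is regular at scale $t$, with a constant depending only on $d,\Lambda,\Lambda',\theta$, and satisfies $\lambda\ge\min\{\theta^4,\theta^2/\Lambda'\}t^2$ on $Y$.*

*Proof.* On the support of the second scheme, (3.8) gives $\lambda_1\le2\Lambda\theta^4t^2$. Also $[\phi_2]\le\Lambda'/(\theta t)$, $\lambda_2\le\theta^2t^2$ and $[\phi_1]\le\Lambda/t$. The assertions follow. □

For a subspace $V\subset\mathbb R^d$, let $\Sigma_V$ denote the restriction of the quadratic form $\Sigma$ to $V\oplus\mathbb R$.

**Proposition 3.2.** *Let $0\le k\le d$ and $\eta>0$. There is $\Lambda$ such that, for every firm $p$, every $k$-dimensional $V$, every compact $Y$ and every $t>0$, there is a $(Y,t,\Lambda)$-scheme with $\Sigma_V\succeq-\eta$.*

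*Proof.* We use induction on $k$. It suffices to take $\eta$ small and obtain $-O(\eta)$.

**Claim 1.** *The assertion holds for $k=0$. There is also a $(Y,t,O(1))$-scheme with $\Sigma\succeq-(0\oplus2)$.*

Take a smooth bump $u$ in $B(0,1)$ that equals $1$ on $B(0,\frac12)$. Let $\phi=0$, and let $\lambda$ be the maximum of $ct^2u^4\circ T_{a_i,t}^{-1}$ over a $t/2$-net of $Y$. The right side of (3.7) is $O(|e|^2)$. Use the price $O(1)\chi\oplus0$ for the first assertion and $0\oplus2\chi$ for the second, where $\chi$ is a cutoff equal to $1$ on the support of $\lambda$.

From now on, let $k\ge1$ and assume the proposition for $k-1$.

**Claim 2.** *There are $\Gamma,\Lambda_2$, depending only on $d$ and $\eta$, with the following property. Let $G\succeq-\eta$ be a function whose values are block diagonal forms on $V\oplus\mathbb R$. Suppose that, for each $a\in Y$, we have $\operatorname{tr}G(a)\ge\Gamma$ and $|G-G(a)|\le\eta$ on $B(a,t)$. Then there is a $(Y,t,\Lambda_2)$-scheme with $\Sigma_V\succeq-\frac12G-O(\eta)$.*

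Take a $ct$-net $\{a_i\}$ and put $Y_i=Y\cap\overline{B(a_i,ct)}$, with $c$ so small that $Y_i^{ct}\subset B(a_i,t)$. Split the cells $B(a_i,t)$ into $m=O(1)$ families of disjoint cells.

Let $v_i$ be a unit eigenvector for the largest eigenvalue of $G(a_i)$, chosen either vertical or in $V$. On $B(a_i,t)$,

$$G+2\eta\succeq\frac\Gamma{k+1}\,v_i\otimes v_i .$$

If $v_i$ is vertical, use Claim 1. Otherwise use the induction hypothesis for $V\cap v_i^\perp$. In either case, every compact subset of $Y_i$ has schemes at all scales, with a uniform constant $\Lambda$, that satisfy

$$\Sigma_V\succeq-2\eta-\Lambda'v_i\otimes v_i,\qquad\Lambda'=2+\Lambda+\Lambda^2/\eta .$$

Treat the $m$ families one after another by Lemma 3.5, at rapidly decreasing scales chosen so that $\iota\le\eta$ each time. Then $\Gamma=2m(k+1)\Lambda'$ proves the claim.

We now fix further constants. Assume $V=\mathbb R^k\times\{0\}$, write $x=(u,y)$, and put $\eta'=c\eta$. Lemma 3.1 in $\mathbb R^{d+1}$, with parameters $\eta'$ and $\Gamma+1$, gives $\psi$ and $\mu_0$. Proposition 3.1 in $\mathbb R^{k+1}$, with the same parameters, gives $\mu$ and $\Lambda_0$. Below we choose $\theta,\tau,\sigma$, in this order, depending only on these data.

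**Claim 3.** *We may assume that there is a finite list, independent of $p,Y,t$, of functions $\phi(u,z)$ with their islands, such that for every rescaling $p_{a,t}$ some entry has the following properties on $B(0,1)$. The islands are regarded as cylinders in $y$.*

- *$(J\phi)_V\succeq-2\eta'$ and $|\phi|+|\nabla_H\phi|\le2\sigma$.*
- *$\operatorname{tr}(J\phi)_V\ge\Gamma+\frac12$ outside the cores.*
- *The entry comes from Proposition 3.1 for a field $p^0(u,z)$, and $|p_{a,t}-(p^0,0)|$ is at most $\sigma$ times the size of each island.*

For each normalized firm $p^0$ on $\mathbb R^{k+1}$, apply Proposition 3.1 to $\overline{B(0,1)}$. The three properties hold for all fields close enough to $(p^0,0)$. By compactness, finitely many entries serve all fields within some fixed distance of the set of all $(p^0,0)$.

Let $N(u,y)=(u,\kappa y)$ with $0<\kappa<1$, and put $p^\kappa(x,z)=Np(Nx,z)$. This field is firm. By (2.3), each of its rescalings is within $O(\sqrt\kappa)$ on $B(0,1)$ of some $(p^0,0)$. So the list serves $p^\kappa$ for a fixed small $\kappa$.

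The map $(x,z)\mapsto(Nx,z)$ preserves $\Delta$ and sends $X_e$ for $p^\kappa$ to $X_{Ne}$ for $p$. It carries cells into cells of the same size, and schemes to schemes. It leaves $\Sigma_V$ unchanged and changes the regularity constant by a factor depending only on $\kappa$. We may thus replace $p$ by $p^\kappa$.

**Claim 4.** *The assertion holds for $k$.*

Choose a $ct$-net $\{a_\alpha\}$ such that the sets $\Pi_\alpha=T_{a_\alpha,t}\Pi$ cover $Y$, and put

$$D_\alpha=T_{a_\alpha,t}(\mu_0\Pi)\setminus\bigcup_{\alpha'<\alpha}\operatorname{int}\Pi_{\alpha'} .$$

In the chart $(a_\alpha,t)$, the set $D_\alpha$ is at distance $\gtrsim1-\mu_0$ from the other $D_{\alpha'}$. Choose cutoffs $0\le\chi_\alpha\le1$ with disjoint supports in $\Pi_\alpha$ that equal $1$ on uniform neighborhoods of the $D_\alpha$. Their derivatives in the charts are bounded in terms of $\mu_0$.

Let $\psi_\alpha$ and $\phi_\alpha$ be the copies, in this chart, of $\psi$ and of the entry given by Claim 3. Set

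$$\Phi=\sum_\alpha(\psi_\alpha+\chi_\alpha\phi_\alpha),\qquad G=(J\Phi)_V .$$

The difference $J(\chi_\alpha\phi_\alpha)-\chi_\alpha J\phi_\alpha$ involves only $\phi_\alpha$ and $\nabla_H\phi_\alpha$, so it is at most a constant times $\sigma$. Hence $G\succeq-\eta$ for small $\sigma$.

Moreover, $\operatorname{tr}G\ge\Gamma$ on each $\Pi_\alpha\setminus T_{a_\alpha,t}\operatorname{int}(\mu_0\Pi)$. These sets contain every $\partial D_\alpha$ and the set $Y\setminus\bigcup D_\alpha$. We also have $\operatorname{tr}G\ge\Gamma$ on $D_\alpha$ outside the cores of $\phi_\alpha$.

*The islands.* Consider an island $I$ of $\phi_\alpha$, of size $r\le t$ in the original coordinates. Let $D$ be the intersection of its closed core with $D_\alpha$. Then $\operatorname{tr}G\ge\Gamma$ on $\partial D$. By Proposition 3.1(c) and (2.3), we can fix $\theta$ so that:

- $D^{\theta r}\subset I\cap\{\chi_\alpha=1\}$, and $\theta r[\Phi]\le\eta$ on this set;
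- $|G-G(a)|\le\eta$ on $B(a,\theta r)$ for every $a\in D$.

Claim 2 gives a $(\partial D,\theta r,\Lambda_2)$-scheme. Fix $\tau<1/\Lambda_2$ with $\sqrt\tau\Lambda_2\le\eta$, and replace its $\lambda$ by $\max\{\lambda,\tau\theta^2r^2\}$ on $D$. Nothing changes near $\partial D$, so the new function is Lipschitz. The last inequality of (3.8) persists, because a segment entering $D$ crosses $\partial D$.

Where the new constant is the larger value, $X_e\lambda=0$ and $\omega_e\le3\sigma r|e|$. The first term in (3.7) is then at most $\eta|e|^2$ once $\sigma$ is small. The other two terms are $O(\eta)|e|^2$ by the choice of $\tau$. So we again have a scheme after increasing $P$ by $O(\eta)$ inside $D^{\theta r}$.

The schemes obtained for the various sets $D$ have disjoint supports. Combine them with the scheme that has $\lambda=0$, function $\Phi$ and zero price. Here $\iota\le\eta$, and the result satisfies

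$$\Sigma_V\succeq\tfrac12G-O(\eta).$$

Since the list in Claim 3 is finite, this scheme is regular at scale $t$, and $\lambda/t^2$ is bounded below on all the sets $D$. The constants do not depend on $p,Y,t$.

*The remainder.* On the closure $Y'$ of $Y\setminus\bigcup D$ we have $\operatorname{tr}G\ge\Gamma$. Finiteness of the list also gives a uniform $\theta'$ such that $G$ varies by at most $\eta$ on cells of size $\theta't$. Decrease $\theta'$ so that Lemma 3.5 gives $\iota\le\eta$, and apply that lemma to $Y'$ with the scheme from Claim 2. The terms $\frac12G$ cancel. We obtain a $(Y,t,\Lambda)$-scheme with $\Sigma_V\succeq-O(\eta)$. □

### 3.4. The approximation theorems

**Theorem 3.1.** *Let $p$ be firm and let $Y_0$ be compact. Then $p$ is a uniform limit on $Y_0$ of smooth fields $p'$, defined near $Y_0$, with $S(p')\succ0$ on $Y_0$.*

*Proof.* Choose boxes with $Y_0\subset\operatorname{int}Y_1$ and $Y_1\subset\operatorname{int}Y$. For small $\eta$ and then small $t$, Proposition 3.2 with $k=d$ gives a $(Y,t,\Lambda)$-scheme with $\Sigma\succeq-\eta$. Put

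$$Z_0=z+\phi+2\eta|x|^2 .$$

Note that $\partial_zZ_0\le2$. On the compact set $E=Y\cap\{\partial_zZ_0\ge0\}$ we have $q\le1+\eta<2$.

Near $E$, for unit vectors $e$, the function

$$m_e=P(e,e)-2\omega_e|X_e\phi_z|-\omega_e^2|\phi_{zz}|$$

is continuous and nonnegative. By Lemma 3.4 and (3.7), $S(\bar p)(e,e)\ge-m_e/2$.

Let $\tilde p$ be a fine ordinary mollification of $\bar p$ near $Y$, extended smoothly with compact support. Since $\bar p$ is continuous and Lipschitz in $z$, the difference between $S(\tilde p)$ and the mollification of $S(\bar p)$ tends to zero uniformly. So we may assume that $S(\tilde p)(e,e)\ge-(m_e+\eta)/2$ on $E$.

Let $\tilde X_e$ be the vector field belonging to $\tilde p$. Since $|\langle\bar p-p,e\rangle|\le\omega_e$, we may also assume that on $E$

$$D^2\phi[\tilde X_e,\tilde X_e]\ge A(e,e)-P(e,e)+m_e-\eta\ge m_e-2\eta .$$

Now (3.1) gives

$$\tilde X_e\tilde X_eZ_0\ge\eta\quad\text{on }E. \tag{3.9}$$

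The function $Z_0$ need not increase with $z$. To repair this, put

$$Z(x,z)=\frac1N\log\int_{-\infty}^ze^{NZ_0(x,s)}\,ds .$$

Then $Z$ is smooth and $Z_z>0$. As $N\to\infty$, it converges uniformly on $Y_1$ to $\max_{s\le z}Z_0(x,s)$.

Let $\gamma_r(s)$ be the height at time $r$ of the $\tilde p$-lift from $(x,s)$ in direction $e$. A change of variable gives

$$e^{NZ(x+re,\gamma_r(z))}=\int_{-\infty}^ze^{w(r,s)}ds,\qquad w=NZ_0(x+re,\gamma_r(s))+\log\partial_s\gamma_r(s).$$

The second derivative of the logarithm of this integral is the mean of $w_{rr}$ plus the variance of $w_r$. Hence

$$\tilde X_e\tilde X_eZ(x,z)\ge\int\tilde X_e\tilde X_eZ_0(x,s)\,d\pi(s)-o(1),$$

where $\pi$ is the probability measure proportional to $e^{NZ_0(x,s)}ds$ on $(-\infty,z]$.

Every maximizer of $Z_0(x,\cdot)$ on $(-\infty,z]$ has $\partial_zZ_0\ge0$. For $(x,z)\in Y_1$ it lies in $Y$, since $|\phi|\le\Lambda t^2$ is small. So it lies in $E$. By (3.9) and compactness, the integrand is at least $\eta/2$ wherever $Z_0(x,s)$ is within a fixed positive amount of its maximum. The remaining $s$ have $\pi$-measure tending to zero uniformly. Thus $\tilde X_e\tilde X_eZ>0$ on $Y_1$ for large $N$.

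Define $p'$ by $\langle p'(x,Z(x,z)),e\rangle=\tilde X_eZ(x,z)$. The diffeomorphism $(x,z)\mapsto(x,Z)$ maps $\tilde p$-lifts to $p'$-lifts, so $S(p')(e,e)=\tilde X_e\tilde X_eZ>0$.

It remains to compare $p'$ with $p$. Convexity of $Z$ along lifts gives, near $Y_0$ and for small $r>0$,

$$\tilde X_eZ(x,z)\le\frac{\gamma_r(z)-z}r+\frac2r\sup_{Y_1}|Z-z| .$$

The same holds for $-e$. The first term is uniformly close to $\langle p(x,z),e\rangle$ if $r$ and $\sup_Y|\tilde p-p|$ are small. Choose $r$, then $\eta$, then $t$, then the mollification and $N$. This makes $Z-z$ and $p'-p$ as small as we wish. □

**Theorem 3.2.** *Let $C\subset\mathbb R^d$ be compact and convex, and let $M:C\to\mathbb R^d$ be continuous and pseudomonotone. For every $\epsilon>0$ there is a polynomial map $M_\epsilon$ that is strongly pseudomonotone on $C$ and satisfies $\max_C|M_\epsilon-M|\le\epsilon$.*

*Proof.* Components of $M$ orthogonal to the affine hull of $C$ play no role in pseudomonotonicity and can be approximated by arbitrary polynomials. So we may assume $0\in\operatorname{int}C$. Replacing $Mx$ by $M(sx)$, with $s<1$ close to $1$, we may assume that $M$ is continuous and pseudomonotone on a convex body $C'$ with $C\subset\operatorname{int}C'$.

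The solution set $C^*$ of (VIP) on $C'$ is nonempty, compact and convex. It satisfies $\langle Mw,w^*-w\rangle\le0$ for $w\in C'$ and $w^*\in C^*$. With $N_{C'}$ and $N_{C^*}$ denoting normal cones, consider triples $(w,h,\xi)$ of three types:

1. $w\in C'$, $h\le0$ and $\xi\in N_{C'}(w)$;
2. $w\in C'$, $h=0$ and $\xi\in\mathbb R_+Mw+N_{C'}(w)$;
3. $w\in C^*$, $h\ge0$ and $\xi\in N_{C^*}(w)$.

Any two triples can be ordered so that

$$h'-h-\langle\xi,w'-w\rangle\ge0. \tag{3.10}$$

For two triples of type 2, this follows from pseudomonotonicity. In all other cases, order them by type and then by $h$.

Every $(x,z)$ has the form $(w+\xi,\ h+\frac12|\xi|^2)$ for some triple. If $2z\le\operatorname{dist}(x,C')^2$, let $w$ be the projection of $x$ on $C'$ and use type 1. If $2z\ge\operatorname{dist}(x,C^*)^2$, project on $C^*$ and use type 3. Otherwise, let $w$ solve (VIP) on the intersection of $C'$ with the closed ball of radius $\sqrt{2z}$ about $x$. Then $s(x-w)\in Mw+N_{C'}(w)$ for a multiplier $s\ge0$. Since $w\notin C^*$, we have $s>0$. So $|x-w|^2=2z$, and type 2 applies.

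Put $p(x,z)=\xi$. For two triples, $z'-z-\langle\xi,x'-x\rangle$ equals the left side of (3.10) plus $\frac12|\xi'-\xi|^2$. Thus $p$ is well defined and firm.

Take $z_0=r^2/2$ with $r$ small. For $x\in C$ we have $|p(x,z_0)|\le r$. If also $|Mx|\ge\epsilon$, the ball of radius $r$ about $x$ lies in $\operatorname{int}C'$ and contains no zero of $M$. In that case

$$p(x,z_0)=r\,\frac{Mw}{|Mw|}\quad\text{for some } w \text{ with }|w-x|=r .$$

Apply Theorem 3.1 to $C\times\{z_0\}$, and let $F(x)=p'(x,z_0)/r$. If $v\ne0$ and $\langle F(x),v\rangle=0$, then

$$r\langle DF(x)v,v\rangle=S(p')(v,v)>0 .$$

So $F$ satisfies (2.1). We may assume that $|F|\le2$ on $C$, and that $F$ is as close as we wish to $M/|M|$ where $|M|\ge\epsilon$.

Multiply $F$ by a positive smooth function within $\epsilon$ of $|M|$. The product is within $O(\epsilon)$ of $M$ on all of $C$. Finally, approximate it in $C^1$ by a polynomial map and apply Lemma 2.1. □

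## 4. Applications to variational inequalities and optimal control problems

The first application concerns operators that are pseudomonotone on the whole space, as in [1].

**Corollary 4.1.** *Let $M$ be continuous and pseudomonotone on a separable Hilbert space $\mathscr H$, and let $C$ be nonempty, bounded, closed and convex. Assume that $C$ is compact or that $M$ maps weakly convergent sequences to norm convergent ones. Then $M$ is a uniform limit on $C$ of operators $M_j$ of finite rank that are Lipschitz and pseudomonotone on $C$ and sequentially weakly continuous. Problem (VIP) for $M_j$ has a solution $x_j$, and every weak cluster point of $\{x_j\}$ solves (VIP) for $M$.*

*Proof.* Under either assumption, $x_j\in C$ and $x_j\rightharpoonup x$ imply $Mx_j\to Mx$. Let $P_j$ be orthogonal projections of finite rank that increase to the identity. For the same sequences, $P_jMP_jx_j\to Mx$. Hence $P_jMP_j\to M$ uniformly on $C$.

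The operator $P_jM$ is pseudomonotone on the compact convex set $P_jC$. Approximate it there within $1/j$ by a map $F_j$ from Theorem 3.2, and put $M_j=F_j\circ P_j$. Any $x_j\in C$ whose projection solves the problem for $F_j$ on $P_jC$ solves the problem for $M_j$. The last assertion follows by passing to the limit in $\langle M_jx_j,x-x_j\rangle\ge0$. □

Next consider the control system of [1, Sect. 5],

$$\dot x=Q(t)x+W(t)u,\qquad x(0)=x_0,\qquad 0\le t\le T,$$

with continuous matrices $Q,W$ and controls in a box $\mathcal U\subset L_2([0,T],\mathbb R^m)$. Given a terminal operator $F$, define $G_Fu=W^{\mathsf T}s$, where $\dot s=-Q^{\mathsf T}s$ and $s(T)=F(x_u(T))$. In [1], $F$ is the gradient of a convex cost.

**Corollary 4.2.** *Let $F$ be continuous and pseudomonotone on the attainable set. There are polynomial maps $F_j$ such that $G_{F_j}\to G_F$ uniformly on $\mathcal U$ and each $G_{F_j}$ is Lipschitz and pseudomonotone on $\mathcal U$. All solutions of the variational inequality for $G_{F_j}$ on $\mathcal U$ have the same terminal state.*

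*Proof.* The attainable set is compact and convex, and

$$\langle G_Fu,v-u\rangle=\langle F(x_u(T)),\,x_v(T)-x_u(T)\rangle .$$

Apply Theorem 3.2 to $F$ on that set. A strongly pseudomonotone variational inequality has at most one solution, which gives the last assertion. □

## 5. Conclusions

We proved that, on a compact convex subset of a Euclidean space, polynomial strongly pseudomonotone operators are dense in the continuous pseudomonotone operators. Consequently, any statement about Lipschitz pseudomonotone operators on such a set that is stable under uniform limits holds for all continuous ones.

The proof uses compactness and gives no explicit bound for the Lipschitz constants or degrees of the approximations. In infinite-dimensional spaces we obtain approximations only under the assumptions of Sect. 4.
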